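# Dimension-free restricted isometry guarantees for general decomposition pursuit with stationary inner solvers

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear inverse problem, sparse solution, general decomposition pursuit, restricted isometry property, Gauss–Seidel iteration

## Abstract

General decomposition pursuit (GDP), due to Zhao, Sun, Liu and Yu, seeks a $K$-sparse solution of a linear inverse problem by sweeping through $p$ column blocks. We show that no matrix with $p\ge2$ full-row-rank blocks satisfies the restricted isometry condition of its published convergence theorem. We then prove robust linear convergence of the same iteration under bounds that do not involve the dimensions. Our inner solvers return stationary points. This replaces the original small-residual requirement, which cannot ensure convergence. When the selection parameter is $\tau=K$, the condition $\delta_{4K}\le1/40$ suffices for $p\le240$, and it suffices for every $p$ if the inner solver also prunes small entries. A finite refinement gives any inner solver both properties. For arbitrary $\tau\in[K,2K]$, our bounds have order $1/\log p$ with pruning and $1/\sqrt p$ without it. Both orders are optimal for guarantees covering all such solvers, values of $\tau$, initial points and tie-breaking rules.

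## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\ll n$, and consider the recovery of a $K$-sparse signal $x^*$ from

$$y=Ax^*+\nu,\tag{1.1}$$

where $\nu$ is noise. When $n$ is very large, it is attractive to work with a fraction of the columns at a time. The GDP algorithm of Zhao, Sun, Liu and Yu [19] writes $A=[A_1,\dots,A_p]$ and applies an inner solver to the blocks in turn. It then selects $\tau$ indices from the merged solution and $2K-\tau$ from the gradient, and finishes with two least-squares steps.

The main result of [19], theorem 4.5 there, concerns full-row-rank blocks and inner solvers that return $m$-sparse vectors with residual at most $\epsilon$. It gives linear convergence, up to the noise level and $\epsilon$, if the restricted isometry constant (RIC) satisfies

$$\delta_{4K}<\frac1{2+\ell^*+\omega(p-1)(1+\omega^2\sqrt p)},\qquad \ell^*=\frac{n-m(p-1)}K,\quad\omega=\frac{\sqrt5+1}2.\tag{1.2}$$

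We know of no other convergence theorem for GDP. Related work falls into three groups.

*Pursuit methods.* The outer steps of GDP resemble subspace pursuit [4], and hard thresholding pursuit (HTP) [6] is one of its inner solvers. These methods converge when $\delta_{3K}<0.4859$ [13] and $\delta_{3K}<1/\sqrt3$ [6], respectively. Their constants are larger than ours, but they do not decompose the problem. Their analyses involve only $O(K)$ columns per iteration, whereas a GDP sweep may activate $pK$ columns, possibly more than $m$.

*Splitting methods.* Domain decomposition for $\ell_1$-minimization is studied in [5]. The closest relatives of GDP are the splitting algorithms of [18], which are analyzed for orthogonal blocks under coherence conditions.

*Coordinate methods.* Block methods for $\ell_0$ problems converge to local solutions [12, 15]. Pathwise coordinate descent [17] uses active-set rules to keep its iterates sparse, so that sparse eigenvalue conditions apply. Pruning plays a related role below, although we need no bound on the total number of active columns.

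This paper makes three contributions. First, we show that (1.2) is never satisfied for $p\ge2$, and that relaxing it also requires a different assumption on the inner solver (proposition 3.2).

Second, we introduce two checkable properties of an inner solver, stationarity and pruning, and show how to enforce them (theorem 4.3). Our main result, theorem 4.7, gives robust linear convergence under the following upper bounds on $\delta_{4K}$.

| Inner solver | $\tau=K$ | Any $\tau\in[K,2K]$ |
|---|---|---|
| Stationary | $1/40$, if $p\le240$ | $1/(12\log_2(4p)+7\sqrt p)$ |
| Stationary and pruned | $1/40$, for every $p$ | $1/(12\log_2(4p)+109)$ |

The value $\tau=K$ is the one used in all experiments of [19]. With this value and a stationary, pruned solver, $O(K\ln(en/K))$ Gaussian measurements suffice for any number of blocks.

Third, section 5 shows that the orders $1/\sqrt p$ and $1/\log p$ in the last column cannot be improved in the worst case.

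## 2. Preliminaries

**Notation.** We assume $p\ge2$ and $4K\le n$, and that each block has at least $K$ columns. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The $i$th entry of $u$ is $u(i)$, while subscripts $j,l$ select a block of a vector or an index set. The vector $u_Y$ agrees with $u$ on $Y$ and vanishes on the complement $\overline Y$.

The set $\mathcal L_t(u)$ indexes $t$ entries of largest magnitude, with ties broken arbitrarily. We put $\mathcal H_K(u)=u_{\mathcal L_K(u)}$ and write $u_{[K]}$ for the $K$th largest magnitude. The *fit on $Y$* is the least-squares solution supported in $Y$. Finally, $\Delta=I-A^TA$.

**Definition 2.1 [3].** The RIC $\delta_t$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|u\|^2\le\|Au\|^2\le(1+\delta)\|u\|^2$ for all $t$-sparse $u$.

We use the next three estimates without further mention.

**Lemma 2.2 [7, chapter 6].**

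- If $|Y\cup\operatorname{supp}(u)|\le t$, then $\|(\Delta u)_Y\|\le\delta_t\|u\|$.
- If $|Y|\le t$, then $\|(A^Tw)_Y\|\le\sqrt{1+\delta_t}\,\|w\|$.
- If $u,v$ have disjoint supports of total size at most $t$, then $|\langle Au,Av\rangle|\le\delta_t\|u\|\|v\|$.

For a matrix $X$ with $p\times p$ blocks, let $\operatorname{tri}(X)$ be obtained by setting the blocks above the diagonal to zero. The following type of estimate is classical [10], and was applied to Gauss–Seidel methods by Oswald [11].

**Lemma 2.3.** $\|\operatorname{tri}(X)\|\le\log_2(4p)\,\|X\|$.

**Proof.** Split the block indices into two consecutive parts of size at most $\lceil p/2\rceil$. Then $\operatorname{tri}(X)$ is the direct sum of two smaller truncations plus one submatrix of $X$. Induction gives the factor $1+\lceil\log_2p\rceil$. □

## 3. GDP

We recall the iteration of [19], keeping its step labels.

**GDP.** Input $A=[A_1,\dots,A_p]$, $y$, $K$ and an integer $\tau\in[K,2K]$.

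**S1** Choose $x^{(0)}\in\mathbb R^n$. Repeat S2–S4 for $k=0,1,\dots$.

**S2** For $j=1,\dots,p$, form

$$\phi_j=y-\sum_{l<j}A_l\widetilde x_l-\sum_{l>j}A_lx_l^{(k)}.$$

Apply the inner solver to $(\phi_j,A_j)$ to obtain $z_j$, and set $\widetilde x_j=\mathcal H_K(z_j)$.

**S3** Set $d=A^T(y-Ax^{(k)})$ and $T=\mathcal L_\tau(\widetilde x)\cup\mathcal L_{2K-\tau}(d)$. Let $\widehat x$ be the fit on $T$.

**S4** Set $S^{(k)}=\mathcal L_K(\widehat x)$. Let $x^{(k+1)}$ be the fit on $S^{(k)}$.

**Remark 3.1.** Arbitrary initial points are allowed in [19]. The initialization recommended there also has an early exit, taken when an inner solution is nearly $K$-sparse. That test presupposes a small inner residual, so we omit it. Steps S2–S4 are unchanged.

The next result explains why both hypotheses of [19, theorem 4.5] must be replaced. Part (a) uses the argument behind the Welch bound [14].

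**Proposition 3.2.** *Suppose that every $A_j$ has full row rank.*

*(a) We have $\delta_{4K}\ge1/(1+\sqrt{m/K})$, and (1.2) fails.*

*(b) Suppose also that $n\ge pm+K$ and $\delta_{2K}<1$. There exist a $K$-sparse $x^*$, a tie-breaking rule and an inner solver with $m$-sparse outputs and zero residuals such that GDP, applied to $y=Ax^*$, does not converge to $x^*$ from any initial point.*

**Proof.** (a) We may assume $\delta:=\delta_{4K}<1$. Let $\bar a_i$ be the normalized columns of $A$. Their Gram matrix has trace $n$ and rank at most $m$, so its squared Frobenius norm is at least $n^2/m$. Since $n\ge pm\ge2m$, some $i$ satisfies

$$\sum_{i'\ne i}\langle\bar a_i,\bar a_{i'}\rangle^2\ge\frac nm-1\ge\frac n{2m}.$$

The $2K$ largest terms sum to at least $K/m$. Every column has squared norm at least $1-\delta$, so $\delta\ge(1-\delta)\sqrt{K/m}$. This is the stated bound. It contradicts (1.2), because $2+\ell^*\ge2+m/K>1+\sqrt{m/K}$.

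(b) Choose a nonsingular $m\times m$ submatrix of each block, and let the inner solver solve the corresponding square system. Let $\Gamma$ index all the chosen columns, and break ties in favour of $\Gamma$. Take $x^*$ with exactly $K$ nonzero entries, all outside $\Gamma$.

If $x^{(k)}\to x^*$, then for all large $k$ the iterate is the fit on $\operatorname{supp}(x^*)$ and hence equals $x^*$. But then $d=0$ and $T,S^{(k)}\subseteq\Gamma$. Thus $\|x^{(k+1)}-x^*\|\ge\|x^*\|$, a contradiction. □

## 4. Analysis of the algorithm

Fix a tolerance $\epsilon\ge0$. For a subproblem $(\phi,B)$ and a $K$-sparse vector $v$, put

$$r=\phi-Bv,\qquad g=B^Tr,\qquad\varrho=\sqrt{\|r\|^2+\epsilon^2},\qquad\lambda=\frac{0.3\,\varrho}{\sqrt K}.\tag{4.1}$$

Our assumptions concern $v=\mathcal H_K(z)$, where $z$ is the output of the inner solver.

**Assumption 4.1 (stationarity).** $g$ vanishes on $\operatorname{supp}(v)$, and $\|g\|_\infty\le1.05\max\{\lambda,v_{[K]}\}$.

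**Assumption 4.2 (pruning).** Every nonzero entry of $v$ has magnitude at least $\lambda$.

Both can be checked from the subproblem alone. The first relaxes the $L$-stationarity of Beck and Eldar [1]. A threshold proportional to the residual is familiar from the square-root lasso [2].

### 4.1. Analysis of inner solvers

Recall that an HTP step with stepsize $s$ replaces $v$ by the fit on $\mathcal L_K(v+sg)$. We also consider the following procedure, which can be appended to any solver, including $\ell_1$-minimization and orthogonal matching pursuit. Its moves come from forward–backward selection [16] and pursuit with replacement [8].

**Refinement.** Start with the fit $v$ on $\mathcal L_K(z)$. Apply the first applicable rule, refit on the new index set, and repeat until neither rule applies.

**R1** If $0<|v(i)|<\lambda$ for some $i$, delete $i$ from the support.

**R2** If $|g(i')|>1.05\max\{\lambda,v_{[K]}\}$ for some $i'$, insert $i'$. If the support already had $K$ elements, also delete one of smallest magnitude.

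**Theorem 4.3.** *Suppose that $B$ has RIC $\delta_{2K}\le1/40$.*

*(a) Assumption 4.1 holds for every best $K$-term least-squares solution, and for every fixed point of HTP with $s\ge20/21$. With $s=20/21$, HTP reaches a fixed point in finitely many steps.*

*(b) The refinement terminates, and its output satisfies assumptions 4.1 and 4.2. If $\epsilon>0$, it makes $O(K\ln(2+\|\phi\|/\epsilon))$ moves.*

**Proof.** Let $v$ be a fit, $i\in\operatorname{supp}(v)$ and $i'\notin\operatorname{supp}(v)$. Since $g(i)=0$, setting entry $i$ to zero and entry $i'$ to $t$ changes $\|r\|^2$ by at most $-2tg(i')+1.025(v(i)^2+t^2)$. Optimizing $t$, and treating a single deletion or insertion in the same way, gives the upper bounds

$$1.025\,v(i)^2,\qquad-\frac{g(i')^2}{1.025},\qquad1.025\,v(i)^2-\frac{g(i')^2}{1.025}\tag{4.2}$$

for the changes caused by a deletion, an insertion and an exchange.

(a) A best $K$-term solution is a fit, and (4.2) gives $\|g\|_\infty\le1.025\,v_{[K]}$. At a fixed point of HTP, $g$ vanishes on the selected set, so $s\|g\|_\infty\le v_{[K]}$.

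For termination, let $u=\mathcal H_K(v+sg)$. Expanding $\|u-v-sg\|\le\|sg\|$ gives $2\langle g,u-v\rangle\ge\|u-v\|^2/s$. Hence, as in [6],

$$\|\phi-Bu\|^2\le\|r\|^2-(1/s-1.025)\|u-v\|^2.$$

For $s=20/21$ the residual decreases strictly unless $v$ is a fixed point. There are only finitely many fits.

(b) Consider $\Psi=\varrho^2(1+0.095/K)^{|\operatorname{supp}(v)|}$, which is positive whenever a rule applies. By (4.2), a deletion, an insertion and an exchange multiply $\Psi$ by at most

$$\frac{1+0.09225/K}{1+0.095/K},\qquad\Big(1-\frac{0.0968}K\Big)\Big(1+\frac{0.095}K\Big),\qquad1-\frac{0.0045}K,$$

respectively. Each factor is at most $1-0.001/K$. Thus no fit is repeated, and the procedure stops at a vector satisfying both assumptions. The bound on the number of moves follows from $\epsilon^2\le\Psi\le1.1(\|\phi\|^2+\epsilon^2)$. □

### 4.2. Convergence of GDP

We first prove three lemmas. In them, assumption 4.1 holds and $\delta_{4K}\le1/40$. Fix $k\ge1$, so that $x=x^{(k)}$ is the fit on the $K$-element set $V=S^{(k-1)}$. Write

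$$e=x-x^*,\qquad f=\widetilde x-x^*,\qquad h=f-e,\qquad D=\|e\|+41(\|\nu\|+\epsilon).$$

Let $S=\operatorname{supp}(x^*)$ and $\Omega=\operatorname{supp}(\widetilde x)$. The indices that enter and leave during the sweep form the sets $E=\Omega\setminus V$ and $N=V\setminus\Omega$.

Let $r_j,g_j,\varrho_j,\lambda_j$ be the quantities (4.1) for the $j$th subproblem, and now let $g=(g_1,\dots,g_p)$. Put $r_0=y-Ax$ and $\varrho_0^2=\|r_0\|^2+\epsilon^2$. Then $\varrho_0^2\le1.025D^2$.

The residual may increase during a sweep. The first lemma shows that the increases do not accumulate with $p$, because all blocks share the $K$ indices of $V$.

**Lemma 4.4.** *For $0\le j\le p$,*

$$\max_{l\ge j}\varrho_l^2\le1.21\varrho_j^2,\qquad\sum_{l>j}\|h_{E_l}\|^2\le2.61\varrho_j^2.\tag{4.3}$$

*Moreover, $\|g_N\|\le1.2\varrho_0$, $\|h\|\le2.9\varrho_0$, and*

$$\|r_0\|^2\ge\|r_p\|^2+0.975\|h\|^2+2\langle g_N,h_N\rangle.\tag{4.4}$$

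**Proof.** We have $r_{l-1}=r_l+A_lh_l$. The vector $h_l$ is supported in $\Omega_l\cup N_l$, and $g_l$ vanishes on $\Omega_l$. Therefore

$$\varrho_{l-1}^2\ge\varrho_l^2+0.975\|h_l\|^2+2\langle g_{N_l},h_{N_l}\rangle.$$

Summation gives (4.4). With $F_l=\|h_{E_l}\|^2$ and $G_l=\|g_{N_l}\|^2$, completing the square in $h_{N_l}$ gives

$$\varrho_l^2+0.975F_l\le\varrho_{l-1}^2+G_l/0.975.\tag{4.5}$$

Put $\alpha_l=|V_l|/K$, so that $\sum_l\alpha_l=1$ and $|N_l|\le\alpha_lK$. If $(\widetilde x_l)_{[K]}>0$, then $|\Omega_l|=K$. With $c=|\Omega_l\cap V_l|$, we then have $|N_l|=\alpha_lK-c\le\alpha_l(K-c)=\alpha_l|E_l|$. Thus in all cases $|N_l|(\widetilde x_l)_{[K]}^2\le\alpha_lF_l$, and assumption 4.1 yields

$$G_l\le1.1025\,\alpha_l\max\{0.09\varrho_l^2,F_l\}.\tag{4.6}$$

Let $R=\max_{l\ge j}\varrho_l$ and take $l>j$. Inserting $G_l\le1.025\varrho_l^2$ into (4.5) gives $F_l\le1.025R^2/0.975^2\le1.079R^2$. Consequently (4.5) and (4.6) imply $G_l\le1.19\alpha_lR^2$ and

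$$\varrho_l^2-\varrho_{l-1}^2\le\frac{G_l}{0.975}-0.975F_l\le\alpha_l\max\{0.102R^2,\,0.156F_l\}\le0.17\alpha_lR^2.$$

Summing up to an index attaining $R$ gives $R^2\le\varrho_j^2+0.17R^2$. Hence $R^2\le1.21\varrho_j^2$ and $\sum_{l>j}G_l\le1.44\varrho_j^2$. Summing (4.5) now gives

$$\sum_{l>j}F_l\le\frac{1+1.44/0.975}{0.975}\,\varrho_j^2\le2.61\varrho_j^2.$$

Taking $j=0$ shows that $\|g_N\|\le1.2\varrho_0$. Finally, (4.4) implies $0.975\|h\|^2\le\varrho_0^2+2.4\varrho_0\|h\|$, so $\|h\|\le2.9\varrho_0$. □

The set $E$ may be far too large for the RIC to apply to it directly. The next lemma splits it into sparse pieces. Under pruning, each piece controls the energy of all later pieces, so the cost of splitting is bounded independently of $p$. Define

$$p_*=\begin{cases}\min\{p,240\}&\text{if assumption 4.2 holds},\\ p&\text{otherwise}.\end{cases}\tag{4.7}$$

**Lemma 4.5.** *Let $J\subseteq E$. The block indices can be partitioned into consecutive intervals $I_1,\dots,I_q$ such that the parts $J_t$ of $J$ lying in these intervals satisfy*

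$$|J_t|\le2K,\qquad\sum_{t=1}^q\|h_{J_t}\|\le\sqrt{\lceil p_*/2\rceil}\,\|h_J\|.$$

**Proof.** Each block contains at most $K$ elements of $J$. If $p_*=p$, group the blocks in pairs and use the Cauchy–Schwarz inequality.

Otherwise $p_*=240$ and assumption 4.2 holds. Scan the blocks in order, closing an interval as soon as it contains at least $K$ elements of $J$. Then $|J_t|<2K$ for all $t$, and $|J_t|\ge K$ for $t<q$.

Put $a_t=\|h_{J_t}\|$ and $b_t=(\sum_{s\ge t}a_s^2)^{1/2}$, with $b_{q+1}=0$. If $i\in J_t$ lies in block $j$, then $h(i)=\widetilde x(i)\ne0$. Pruning and (4.3) give

$$h(i)^2\ge\frac{0.09\varrho_j^2}K\ge\frac{b_{t+1}^2}{29K}.$$

Hence $b_{t+1}^2\le29a_t^2$, which is also true for $t=q$. It follows that $b_t\le\sqrt{30}\,a_t$, and so

$$a_t^2=(b_t+b_{t+1})(b_t-b_{t+1})\le2\sqrt{30}\,a_t(b_t-b_{t+1}).$$

Thus $a_t\le\sqrt{120}\,(b_t-b_{t+1})$, and the sum telescopes. □

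The third lemma is a standard estimate for the two pursuit steps; compare [4, 13].

**Lemma 4.6.** *If $\|x^*_{\overline T}\|^2\le0.91D^2$, then $\|x^{(k+1)}-x^*\|\le0.96D$.*

**Proof.** Let $x^*+u$ be the fit on a set $Y$ with $|Y|\le2K$ and $\|x^*_{\overline Y}\|\le D$. The normal equations give $u_Y=(\Delta u+A^T\nu)_Y$. Hence $40\|u_Y\|\le\|u_Y\|+D+41\|\nu\|$, and

$$\|u_Y\|\le2D/39.\tag{4.8}$$

First take $Y=T$ and $u=\widehat x-x^*$. The set $Q=(S\cap T)\setminus S^{(k)}$ has at most $|S^{(k)}\setminus S|$ elements. Therefore

$$\|x_Q^*\|\le\|u_Q\|+\|\widehat x_Q\|\le\|u_Q\|+\|\widehat x_{S^{(k)}\setminus S}\|\le\sqrt2\,\|u_T\|.$$

Thus $\|x^*_{\overline{S^{(k)}}}\|^2\le(0.91+8/39^2)D^2\le D^2$. Applying (4.8) with $Y=S^{(k)}$ gives

$$\|x^{(k+1)}-x^*\|^2\le(0.91+12/39^2)D^2\le0.96^2D^2.\qquad\square$$

We can now state the main result.

**Theorem 4.7.** *Let $y=Ax^*+\nu$, where $x^*$ is $K$-sparse. Suppose that the inner solver satisfies assumption 4.1, define $p_*$ by (4.7), and assume one of the following.*

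*(i) $\tau=K$ and $\delta_{4K}\le1/40$, and either assumption 4.2 holds or $p\le240$.*

*(ii) $K\le\tau\le2K$ and*

$$\delta_{4K}\le\frac1{12\log_2(4p)+7\sqrt{p_*}}.\tag{4.9}$$

*Then, for every initial point, every tie-breaking rule and every $k\ge1$,*

$$\|x^{(k+1)}-x^*\|\le0.96\,\|x^{(k)}-x^*\|+40(\|\nu\|+\epsilon).\tag{4.10}$$

*If $\nu=0$ and $\epsilon=0$, then $x^{(k)}=x^*$ for all sufficiently large $k$.*

**Proof.** Since $p\ge2$, we have $\delta_{4K}\le1/40$ in both cases. By lemma 4.6, the bound (4.10) follows once we show $\|x^*_{\overline T}\|^2\le0.91D^2$.

Let $\Lambda\subseteq\mathcal L_\tau(\widetilde x)\cap\Omega$ index the $\min\{K,|\Omega|\}$ largest entries of $\widetilde x$. Put

$$W=S\cup\Lambda,\qquad C=\Lambda\setminus S,\qquad\Theta=\widetilde x_{[K]},\qquad\bar\lambda=\max_j\lambda_j.$$

Then $|W|\le2K$, and $|\widetilde x(i)|\le\Theta$ outside $\Lambda$. If $\Theta>0$, then $|\Lambda|=K$ and $|C|\ge|S\setminus\Lambda|$. Also $(\widetilde x_j)_{[K]}\le\Theta$ for every $j$. With assumption 4.1 and (4.3), these facts give

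$$|S\setminus\Lambda|\,\Theta^2\le\|f_C\|^2,\qquad\|g\|_\infty\le1.05\max\{\Theta,\bar\lambda\},\qquad K\bar\lambda^2\le0.112D^2.\tag{4.11}$$

The vector $\xi=e+d=\Delta e+A^T\nu$ satisfies

$$\|\xi_Y\|\le D/40\quad\text{whenever }|Y\cup S\cup V|\le4K.\tag{4.12}$$

In both cases we apply lemma 4.5 to $J=E\setminus W$.

**Case (i).** The gradient will locate a set $Z$ carrying almost all of $e$. On $Z$, the identity $e=f-h$ forces $f$ and $h$ to use nearly half of the energy available in (4.4). The remaining energy then limits how much of $x^*$ can be lost outside $Z$.

*Step 1: the gradient.* Let $P=\mathcal L_K(d)$, $Z=(S\cap P)\setminus V$ and $Y=S\setminus(P\cup V)$. Since $x$ is the fit on $V$, we have $d_V=0$ and $e_V=\xi_V$. As $|Y|\le|P\setminus S|$,

$$\|d_Y\|\le\|d_{P\setminus S}\|=\|\xi_{P\setminus(S\cup V)}\|.$$

Hence $\|e_Y\|\le\|\xi_Y\|+\|\xi_{P\setminus(S\cup V)}\|$. The vector $e_{\overline Z}$ is supported in $V\cup Y$, so (4.12) gives

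$$\|e_V\|\le D/40,\qquad\|e_{\overline Z}\|^2\le2\|\xi_{S\cup V\cup P}\|^2\le D^2/800.\tag{4.13}$$

Put $M=S\setminus(\Lambda\cup Z)$. Since $\Lambda\cup Z\subseteq T$, it suffices to bound $\|x_M^*\|$. Note that $Z,M,C$ are disjoint subsets of $W$, and that $N\cap S\subseteq M$.

*Step 2: restricting the energy inequality to $W$.* We have $f_{\overline W}=e_{\overline W}+h_{V\setminus W}+\sum_th_{J_t}$. Each summand is $2K$-sparse and vanishes on $W$. Since $p_*\le240$, lemma 4.5 gives

$$|\langle Af_W,Af_{\overline W}-\nu\rangle|\le\frac{\|f_W\|}{40}\Big(D+\|h_{V\setminus W}\|+\sqrt{120}\,\|h_J\|\Big)\le\frac{\|f_W\|}{40}\big(D+11\|h_{\overline W}\|\big).$$

Using $r_p=\nu-Af$ and then Young's inequality twice, we obtain

$$\begin{aligned}\|r_p\|^2&\ge0.975\|f_W\|^2-0.05\|f_W\|D-0.55\|f_W\|\|h_{\overline W}\|\\&\ge0.87\|f_W\|^2-0.025D^2-0.975\|h_{\overline W}\|^2.\end{aligned}$$

Here we used $0.975-0.025-0.55^2/3.9>0.87$. Substitution into (4.4) yields

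$$\|r_0\|^2+0.025D^2\ge0.87\|f_W\|^2+0.975\|h_W\|^2+2\langle g_N,h_N\rangle.\tag{4.14}$$

*Step 3: the energy used on $Z$.* All real $a,b$ satisfy

$$0.87a^2+0.975(a-b)^2\ge\max\{0.459b^2,\ 1.796a^2-18.525b^2\}.$$

The first bound follows by minimizing over $a$, and the second from $(a-b)^2\ge0.95a^2-19b^2$. Take $a=f(i)$ and $b=e(i)$, using the first bound on $Z$ and the second on $M\cup C$. This gives

$$0.87\|f_W\|^2+0.975\|h_W\|^2\ge0.459\|e\|^2+1.796\|f_{M\cup C}\|^2-19\|e_{\overline Z}\|^2.$$

By (4.13) and lemma 4.4, we have $19\|e_{\overline Z}\|^2\le0.024D^2$ and $2|\langle g_N,e_N\rangle|\le0.061D^2$. Moreover,

$$\|r_0\|^2-0.459\|e\|^2\le0.566\|e\|^2+2.03\|e\|\|\nu\|+\|\nu\|^2\le0.566D^2.$$

Since $h_N=f_N-e_N$, inequality (4.14) now implies

$$1.796\|f_{M\cup C}\|^2+2\langle g_N,f_N\rangle\le0.676D^2.\tag{4.15}$$

*Step 4: the missed entries.* If $i\in M\setminus N$, then $|x^*(i)|\le|f(i)|+\Theta$, so

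$$1.796\big(f(i)^2+\Theta^2\big)\ge0.898\,x^*(i)^2.$$

If $i\in M\cap N$, then $f(i)=-x^*(i)$. By Young's inequality and (4.11),

$$2|g(i)f(i)|\le0.898f(i)^2+1.228(\Theta^2+\bar\lambda^2),$$

and therefore

$$1.796\big(f(i)^2+\Theta^2\big)+2g(i)f(i)\ge0.898\,x^*(i)^2-1.228\bar\lambda^2.$$

The vector $f_N=-x_N^*$ is supported in $M\cap N$, and $|M|\Theta^2\le\|f_C\|^2$. Summing over $M$ and using (4.11) and (4.15), we find

$$0.898\|x_M^*\|^2\le0.676D^2+1.228K\bar\lambda^2\le0.814D^2.$$

Thus $\|x^*_{\overline T}\|^2\le\|x_M^*\|^2\le0.91D^2$.

**Case (ii).** Here the sweep alone locates the support, and the gradient indices are not needed. Put $\zeta=f+g$. Since $r_j=\nu-Ae-\sum_{l\le j}A_lh_l$, we have

$$\zeta=\xi+\operatorname{tri}(\Delta)h.$$

Write $\delta=\delta_{4K}$ and $\ell=\log_2(4p)$, and split $h=h_{W\cup V}+\sum_th_{J_t}$. By lemma 2.3, every principal submatrix of $\operatorname{tri}(\Delta)$ of order at most $4K$ has norm at most $\ell\delta$. Thus $h_{W\cup V}$ contributes at most $\ell\delta\|h_{W\cup V}\|$ on $W$.

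Next consider $(\operatorname{tri}(\Delta)h_{J_t})_W$. It vanishes in the blocks before $I_t$. In the blocks after $I_t$ it agrees with $(\Delta h_{J_t})_W$, so this part has norm at most $\delta\|h_{J_t}\|$. Its part within $I_t$ has norm at most $\ell\delta\|h_{J_t}\|$, and these last parts have disjoint supports for different $t$.

Lemma 4.5, the inequality $\sqrt{\lceil p_*/2\rceil}\le\frac78\sqrt{p_*}$ and (4.9) now give

$$\|(\operatorname{tri}(\Delta)h)_W\|\le\ell\delta\big(\|h_{W\cup V}\|+\|h_J\|\big)+\tfrac78\sqrt{p_*}\,\delta\|h_J\|\le\delta\big(\sqrt2\,\ell+\tfrac78\sqrt{p_*}\big)\|h\|\le\frac{\|h\|}8.$$

Since $\|h\|\le3D$ by lemma 4.4, it follows from (4.12) that $\|\zeta_W\|\le0.4D$.

We have $x^*=\widetilde x+g-\zeta$, where $\widetilde x$ and $g$ have disjoint supports. Also $f_C=\zeta_C$. Hence (4.11) gives

$$\|x^*_{S\setminus\Lambda}\|\le\|\zeta_{S\setminus\Lambda}\|+1.05\|\zeta_C\|+1.05\sqrt K\,\bar\lambda\le1.45\|\zeta_W\|+0.36D\le0.94D.$$

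As $\Lambda\subseteq T$, we again have $\|x^*_{\overline T}\|^2\le0.91D^2$. This proves (4.10) in both cases.

Finally, let $\nu=0$ and $\epsilon=0$. Then $x^{(k)}\to x^*$, so $S\subseteq S^{(k-1)}$ for all large $k$. The fit on such a set is $x^*$. □

Applying the theorem to $y=A\mathcal H_K(x^*)+\bar\nu$ covers signals that are not exactly sparse.

**Corollary 4.8.** *Let $x^*\in\mathbb R^n$ be arbitrary, and put $\bar\nu=A(x^*-\mathcal H_K(x^*))+\nu$. Under the remaining hypotheses of theorem 4.7, for every $k\ge1$,*

$$\|x^{(k)}-\mathcal H_K(x^*)\|\le0.96^{k-1}\|x^{(1)}-\mathcal H_K(x^*)\|+1000(\|\bar\nu\|+\epsilon).$$

**Remark 4.9.** Let $A$ have independent $\mathcal N(0,1/m)$ entries. There is an absolute constant $c$ such that $\delta_{4K}\le1/40$ with probability at least $1-\eta$ whenever $m\ge c\,(K\ln(en/K)+\ln(2/\eta))$ [7, theorem 9.2]. On this event, GDP with $\tau=K$ and any refined inner solver satisfies (4.10) for all $K$-sparse signals and all partitions simultaneously. By contrast, for full-row-rank blocks, proposition 3.2(a) shows that a condition $\delta_{4K}=O(p^{-1/2})$ requires $m$ to be at least of order $pK$.

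## 5. Sharpness in the number of blocks

We give two examples with $\nu=0$ and $\epsilon=0$. Each uses a particular initial point and a fixed priority order for breaking ties.

In each example we specify finitely many unit columns, called *principal*. To obtain wide, full-row-rank blocks, embed them in $\mathbb R^m$ and fill each block up to $m^2$ columns with independent uniformly distributed unit vectors. Fix $\mu>0$. For large $m$, with positive probability, all blocks have full row rank and each filling column has inner product at most $\mu$ in magnitude with every other column. The filling then increases $\delta_{4K}$ by at most $4K\mu$. We choose $\mu$ last, as small as needed.

### 5.1. Pruned solvers with $\tau=2K$

The first example adapts the Hilbert matrix construction for triangular truncation [10, 11].

**Proposition 5.1.** *For every sufficiently large $p$, there is an instance with $K=2p$, $\tau=2K$ and $\delta_{4K}\le22/\ln p$ in which GDP has a fixed point different from $x^*$, although its inner solver satisfies assumptions 4.1 and 4.2.*

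**Proof.** Let $H_{jl}=1/(\pi(j-l+\frac12))$ for $1\le j,l\le p$. This Toeplitz matrix has the unimodular symbol $\mathrm i\exp(-\mathrm it/2)$ on $(0,2\pi)$, so $\|H\|\le1$. Put $\gamma=21/\ln p<1$.

Choose two orthonormal families $(b_j)$ and $(c_j)$ with $\langle c_j,b_l\rangle=\gamma H_{jl}$. Their joint Gram matrix is within $\gamma$ of the identity. Place $b_j,c_j$ in block $j$. Add to the first block $2K$ *idle* unit columns, each orthogonal to all other principal columns. After filling, $\delta_{4K}\le22/\ln p$. In ties, prefer the $b_j$ and then the idle columns.

Let $r_0$ be the vector in the span of the $b_j,c_j$ determined by

$$\langle b_j,r_0\rangle=0,\qquad\langle c_j,r_0\rangle=-\gamma\sum_{l\le j}H_{jl}.$$

Then $y=r_0+\sum_jb_j$ equals $Ax^*$ for a $K$-sparse $x^*$. Since $\sum_{l\le j}H_{jl}\ge\pi^{-1}\ln(2j+1)$, Bessel's inequality over $j\ge p/2$ gives $\|r_0\|\ge(21/\pi)\sqrt{p/2}$.

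Start from the vector $x$ with coefficient 1 on each $b_j$ and zero elsewhere. If the first $j-1$ subproblems return zero, then $\phi_j=r_0+\sum_{l\le j}b_l$. Hence

$$\langle b_j,\phi_j\rangle=1,\qquad\langle c_j,\phi_j\rangle=0,\qquad\frac{0.3\|\phi_j\|}{\sqrt K}\ge\frac{6.3}{2\pi}>1.$$

For small $\mu$, zero therefore satisfies both assumptions for the $j$th subproblem. Let the solver return zero whenever zero satisfies them. Then $\widetilde x=0$, and both $T$ and $S^{(k)}$ consist of all the $b_j$ and some idle columns. These columns are orthogonal to $r_0$, so both fits equal $x$. Finally, $x\ne x^*$ because $r_0\ne0$. □

### 5.2. Unpruned solvers with $\tau=K$

The second example shows that, for unrestricted $p$, pruning cannot be dropped from theorem 4.7(i), even if every subproblem is solved optimally. It uses the known device of turning a vector by many projections with little loss of length (see, e.g., [9]). Here the normals of the projections must also be almost orthogonal.

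**Proposition 5.2.** *There is an absolute constant $c$ with the following property. For every sufficiently large $p$, there is an instance with $K=\tau=2$ and $\delta_{4K}\le c/\sqrt p$ in which GDP, using best $K$-term inner solutions, satisfies $\|x^{(k)}-x^*\|\ge1$ for all $k$.*

**Proof.** Let $q=\lfloor(p-1)/4\rfloor$. Asymptotic notation refers to $q\to\infty$. Let $F$ be a space with orthonormal basis $a,b,c_1,\dots,c_4,w_1,w_2$.

*Step 1: turning one vector.* Let $v,v'\in F$ be orthonormal. Put

$$z=\Big(1-\frac1{20q}\Big)\exp\Big(\frac{\mathrm i\pi}{2q}\Big),\qquad\kappa(t)=\operatorname{Re}z^{|t|},\qquad\rho=\kappa(1).$$

The sequence $\kappa$ is positive semidefinite, being the product of $|z|^{|t|}$ and a cosine, and $\kappa(q)=0$. Hence there are unit vectors $s_0=v,s_1,\dots,s_q=v'$ with $\langle s_j,s_l\rangle=\kappa(j-l)$. We place their components orthogonal to $v,v'$ in new dimensions orthogonal to $F$.

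The unit vectors $u_j=(s_{j-1}-\rho s_j)/\sqrt{1-\rho^2}$ satisfy $(I-u_ju_j^T)s_{j-1}=\rho s_j$. The chain of these $q$ projections therefore sends $v$ to $\rho^qv'$, where $\rho^q\to\exp(-1/20)$. It fixes the vectors of $F$ orthogonal to $v$ and $v'$.

The quantity $1-\rho^2$ has order $1/q$, and consecutive values of $\kappa$ differ by $O(1/q)$. So the projection of $u_j$ on $F$ has norm $O(q^{-1/2})$. For $t=|j-l|\ge1$,

$$\langle u_j,u_l\rangle=\frac{\operatorname{Re}\big[z^{t-1}(z-\rho)(1-\rho z)\big]}{1-\rho^2}=O(1/q).$$

*Step 2: the matrix.* Put $t_a=(c_1+c_2-2b)/\sqrt6$ and $t_b=(c_3+c_4-2a)/\sqrt6$. Concatenate the four chains

$$a\to w_1,\qquad b\to w_2,\qquad w_1\to t_a,\qquad w_2\to t_b,$$

using separate new dimensions for each. Their product sends $a$ to $\gamma t_a$ and $b$ to $\gamma t_b$, where $\gamma=\rho^{2q}\to\exp(-0.1)$.

Give each of the first $4q$ blocks one normal $u_j$ as its principal column, in this order. Give the last block the principal columns $a,b,c_1,\dots,c_4$. Any remaining blocks contain only filling columns. Distinct columns have inner product $O(q^{-1/2})$, so $\delta_8=O(p^{-1/2})$. Let $y=a+b$, and give $a,b$ the lowest priority in ties.

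*Step 3: the iteration.* Suppose that $x$ is the fit on $a$ and one other column different from $b$. Its coefficient on $a$ is $1+o(1)$, its other coefficient is $o(1)$, and $r_0=b+o(1)$.

For fixed $q$, every coefficient assigned to a filling column is $O(\mu)$. Thus a block with the single principal column $u_j$ applies $I-u_ju_j^T$ to the residual, up to an error that vanishes with $\mu$. For sufficiently small $\mu$,

$$\phi_p=a+\gamma t_b+o(1).$$

The coefficient of $a$ here tends to $0.261\ldots$, while those of $c_3,c_4$ tend to $0.369\ldots$. The best two-term solution therefore selects $c_3,c_4$, and $\widetilde x$ vanishes at $a$.

The gradient vanishes at $a$, equals $1+o(1)$ at $b$, and is $o(1)$ elsewhere. Hence $T$ contains $b$ but not $a$, and the next iterate is the fit on $b$ and a column different from $a$.

These estimates are uniform in the second column, and the same argument applies with $a,b$ exchanged. Starting from such an $x$, every iterate omits $a$ or $b$, so its error is at least 1. □

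## 6. Conclusions

With stationary inner solvers, GDP converges linearly up to the noise level and tolerance, under RIC bounds that do not involve $m$, $n$ or $K$. With pruning and $\tau=K$, the bound $\delta_{4K}\le1/40$ is also independent of the number of blocks. The examples show that a dependence on $p$ returns if pruning is omitted or if $\tau=2K$. The numerical constants have not been optimized. Our guarantees cover $\ell_1$-minimization, orthogonal matching pursuit and truncated HTP once their outputs are refined. For unrefined outputs that violate assumption 4.1, we make no claim.
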